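# Optimal Rates for Federated Multi-Objective Preference Alignment: Two Objectives Are Easier Than Three

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMOPA trains one low-rank adapter to serve every trade-off among the objectives of $k$ clients. Its convergence theorem states an $O(G/\sqrt T)$ rate for the squared gradient, where $G$ bounds all stochastic gradients. We determine the optimal rate for this training problem. With no bound on gradients, heterogeneity or adapter norms, our algorithm **FedMOPA-VR** attains $O(\sigma/\sqrt{kT}+T^{-3/4})$ for two clients and $O(\sigma/\sqrt{kT}+T^{-2/3})$ for three or more. Here $\sigma^2$ is the data variance and $T$ counts gradient queries per client. For every fixed $k$, we prove matching lower bounds on both queries and communication rounds, against all randomized algorithms and with no logarithmic gap. With exact gradients, the query complexity is therefore $\Theta(\varepsilon^{-8/3})$ for two objectives and $\Theta(\varepsilon^{-3})$ for three or more.

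## 1 Introduction

A preference-conditioned language model lets its user choose a balance among objectives such as helpfulness and safety after training has ended (Zhong et al., 2024). FedMOPA (Anonymous) trains such a model when each objective belongs to a different client. Its training loss averages over a continuum of preference vectors, and it samples one vector per round.

This procedure has two sources of randomness: the data and the preference. The algorithm has no control over the first, but it chooses the second. An $O(G/\sqrt T)$ bound does not distinguish them, and does not improve when gradients are exact. We therefore ask: *How much does it cost to train for all preferences at once?*

There are three obstacles to a sharp answer.

- **Challenge 1: Unbounded factors.** A loss that is smooth in the weights need not be smooth in the adapter factors. The models assigned to different preferences may also move far apart.
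- **Challenge 2: Two kinds of noise.** Preference noise is reduced by taking differences of nearby gradients. Data noise, assumed only to have bounded variance, accumulates under the same operation.
- **Challenge 3: Cancellation across preferences.** A gradient averaged over preferences can vanish even when every individual gradient is large. An algorithm can also assign nearly the same model to all preferences. Standard hard instances thus do not give lower bounds here.

We address these with **(i) projected updates of a random factor**, **(ii) a multilevel gradient estimator**, and **(iii) hard instances whose symmetries force every stationary adapter to spread out**. Our contributions are as follows.

- We remove FedMOPA's bounded-gradient assumption and replace $G$ by $\sigma/\sqrt k$ in the $T^{-1/2}$ term. The remaining term decays as $T^{-3/4}$ or $T^{-2/3}$.
- For two clients with exact gradients, we obtain complexity $O(\varepsilon^{-8/3})$. This improves on the $O(\varepsilon^{-3})$ given by general variance reduction.
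- We prove that both terms, and the number of rounds, are optimal for every fixed $k$. This remains true when gradients are bounded.

## 2 Preliminaries

### 2.1 FedMOPA

Client $i\in\{1,\dots,k\}$, where $k\ge2$, has a loss $\mathcal L_i$ on $\mathbb R^{m\times n}$. FedMOPA uses TriLoRA, a three-factor version of LoRA (Hu et al., 2022):
$$\theta(\alpha)=\theta_0+sBW(\alpha)A,\qquad W(\alpha)=\sum_j\alpha_jW_j .$$
Here $B\in\mathbb R^{m\times r}$, $W_j\in\mathbb R^{r\times r}$, $A\in\mathbb R^{r\times n}$ and $r\le\min(m,n)$. The objective is $\mathbb E_\alpha\sum_i\alpha_i\mathcal L_i(\theta(\alpha))$. We take $\alpha$ uniform on the simplex with vertices $e_1,\dots,e_k$.

FedMOPA's Theorem 1 bounds the average squared gradient by $\sqrt{KLMDG^2/T}$. In that statement $L$ is the smoothness constant, $D$ the initial gap, $K>36$, and $M>(I-1)/(L\eta)$ for $I$ local steps of size $\eta$. Its proof sets $\eta^2=2D/(LMG^2T)$, which makes the bound larger than $4(I-1)G^2$. The bound therefore vanishes only for $I=1$. We compare against the intended rate, $O(G\sqrt{LD/T})$.

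### 2.2 Oracle Model

A query to client $i$ at any weight matrix returns unbiased estimates of the value and gradient of $\mathcal L_i$. Within a round, each client may query its own loss adaptively. Information is exchanged at the end of the round. We write $C$ for the number of rounds and $T$ for the total query budget per client. Our algorithm uses only gradients.

## 3 Methodology

### 3.1 Problem Formulation

Represent the factors $x=(B,W,A)$ by $Z=(sBW_jA)_{j=1}^k$. Put $Z(\alpha)=\sum_j\alpha_jZ_j$ and $\langle Y,Z\rangle=\frac1k\sum_j\langle Y_j,Z_j\rangle_F$. The objective and its gradient are
$$F(Z)=\mathbb E_\alpha\sum_i\alpha_i\mathcal L_i(\theta_0+Z(\alpha)),\qquad \nabla F(Z)_j=k\,\mathbb E_\alpha[\alpha_jg_Z(\alpha)],$$
where $g_Z(\alpha)=\sum_i\alpha_i\nabla\mathcal L_i(\theta_0+Z(\alpha))$.

When two of the blocks $B,W,A$ are fixed, varying the third moves $Z$ through a linear subspace. Let $P_B,P_W,P_A$ be the orthogonal projections onto these three subspaces. We measure stationarity by
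$$S(x)^2=\|P_B\nabla F(Z)\|^2+\|P_W\nabla F(Z)\|^2+\|P_A\nabla F(Z)\|^2 .$$
This quantity is unchanged when scale is moved between factors. We keep the columns of $B$ and the rows of $A$ orthonormal. The chain rule then bounds the Euclidean factor gradient:
$$\|\nabla_xF\|^2\le\max\{s^2/k,\|Z\|^2\}\,S(x)^2 .$$

### 3.2 Framework

#### 3.2.1 Preference Sampling

Let $\nu$ have density $\varrho$ with respect to the uniform law, where $\varrho=1$ for $k=2$ and $\varrho(\alpha)=(k+1)\|\alpha\|^2/2$ for $k\ge3$. Then
$$\Gamma(Z,\alpha)=\big(k\alpha_jg_Z(\alpha)/\varrho(\alpha)\big)_{j=1}^k$$
has mean $\nabla F(Z)$ under $\nu$. We write $\widehat\Gamma$ for the same expression computed with one fresh stochastic gradient from each client.

#### 3.2.2 Training

The constants $L,D,\sigma$ are defined in Section 4. Let $N_0=\lceil3C^{2/3}\rceil$ for $k=2$ and $N_0=6C$ for $k\ge3$. Set
$$\tau=\frac{C\sigma^2}{kLD},\quad N=N_0+\lceil8\tau\rceil,\quad h=\lceil\log_2\sqrt{N_0}\rceil,\quad b_\ell=\big\lceil5\cdot2^{(h+3\ell)/2}+56\tau2^{\ell/2}\big\rceil .$$

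**Algorithm 1: FedMOPA-VR**

Start from orthonormal $B,A$ and $W=0$. For $t=0,\dots,C-1$:

1. If $2^h$ divides $t$, let $V^t$ be the average of $\widehat\Gamma(Z^t,\alpha)$ over $N$ independent preferences. We call this an *anchor*. For $k=2$, draw one $\alpha_1$ uniformly from each of $N$ equal subintervals of $[0,1]$. For $k\ge3$, draw from $\nu$.
2. Otherwise, let $2^\ell$ be the largest power of two dividing $t$. Draw $b_\ell$ independent preferences from $\nu$ and set
$$V^t=V^{t-2^\ell}+\frac1{b_\ell}\sum_\alpha\big[\widehat\Gamma(Z^t,\alpha)-\widehat\Gamma(Z^{t-2^\ell},\alpha)\big].$$
3. Choose one of the three blocks uniformly, and let $P_t$ be its projection. Change that block so that $Z^{t+1}=Z^t-P_tV^t/(2L)$.
4. Restore orthonormality by a QR decomposition, absorbing the triangular factor into $W$.

Return a uniformly random iterate among $x^0,\dots,x^{C-1}$.

The estimator $V^t$ is a sum of client contributions. Each client stores its own contribution and uploads only the projection. A message therefore has the size of one block, and aggregation is exact.

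## 4 Convergence Analysis

We impose two assumptions on the losses as functions of the weights.

**Assumption 1.** *Each $\nabla\mathcal L_i$ is $L$-Lipschitz, and $\mathcal L_i(\theta_0)-\inf\mathcal L_i\le D$.*

**Assumption 2.** *Queries use independent samples. The stochastic gradient of client $i$ is unbiased with variance at most $\sigma_i^2$. We write $\sigma^2=\frac1k\sum_i\sigma_i^2$.*

Let $X=LD/\varepsilon^2$, and let
$$\gamma_2=4/3,\qquad \gamma_k=3/2\quad(k\ge3).$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\frac1C\sum_{t<C}\mathbb E\,S(x^t)^2\le\frac{18LD}{C},\qquad T=O\Big(C^{\gamma_k}+\frac{C^2\sigma^2}{kLD}\Big).$$
*In particular, for $X\ge1$, it reaches $\mathbb E S^2\le\varepsilon^2$ with*
$$C=O(X),\qquad T=O\Big(X^{\gamma_k}+\frac{X\sigma^2}{k\varepsilon^2}\Big).$$
*All implied constants are absolute.*

In terms of the query budget, this is
$$\mathbb E S^2=O\Big(\sigma\sqrt{\frac{LD}{kT}}+\frac{LD}{T^{1/\gamma_k}}\Big).$$
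Client heterogeneity and preference sampling do not enter the $T^{-1/2}$ term. The next theorem shows that neither term can be improved for fixed $k$.

**Theorem 2.** *For every $k\ge2$ there are $c_k,X_k>0$ with the following property. Fix $L,D,\varepsilon>0$ with $X\ge X_k$, fix $\sigma\ge0$ and a budget $T$, and let $m=n=r$ be sufficiently large.*

*Suppose a randomized algorithm returns factors with $B,A$ of rank $r$ and $\mathbb ES^2\le\varepsilon^2$ on every instance that satisfies Assumptions 1 and 2 and has stochastic gradients with second moment at most $LD+\sigma^2$. Then*
$$C\ge c_kX,\qquad T\ge c_k\Big(X^{\gamma_k}+\frac{X\sigma^2}{\varepsilon^2}\Big).$$

The exponents have a simple explanation. During training, the models for different preferences can separate by a distance of order $D/\varepsilon$. Estimating $\nabla F$ then takes about $X^{2/3}$ queries on a segment and about $X$ on a triangle or larger simplex. Variance reduction pays the square root of this cost in each of $X$ rounds.

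FedMOPA's proof applies smoothness directly to updates of the trainable factors. Under that reading of its assumptions, we obtain a bound on the Euclidean gradient itself.

**Corollary 1.** *Suppose the smoothness and variance bounds hold instead for $x\mapsto\mathcal L_i(\theta(\alpha))$, for every $\alpha$. Then a variant of Algorithm 1 satisfies Theorem 1 with $\|\nabla_xF\|$ in place of $S$ and $3/2$ in place of $\gamma_k$.*

**Scope.** These results concern stationarity, which does not imply Pareto optimality. Algorithm 1 differs from FedMOPA's local SGD: it needs $L,D,\sigma$ and stores $O(k\log C)$ weight-sized matrices per client. Theorem 2 uses large rank, so it establishes optimality among guarantees that are independent of rank and dimension. We do not determine the optimal dependence on $k$.

## 5 Related Work

For smooth nonconvex problems, bounded variance gives complexity $\Theta(\varepsilon^{-4})$, and mean-square smoothness gives $\Theta(\varepsilon^{-3})$ (Fang et al., 2018; Li et al., 2021; Arjevani et al., 2023). Karimireddy et al. (2020) and Patel et al. (2022) study federated versions with fixed client weights. For $k\ge3$ and $\sigma=0$, our upper exponent is the familiar one, and the new point is that this special objective does not admit a better one. For $k=2$ we improve the exponent.

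Our estimator combines recursive differences (Nguyen et al., 2017) with nested or binary-tree schedules (Zhou et al., 2018; Asi et al., 2021; Arora et al., 2023). It also uses stratification (Haber, 1966) and a sampling density in the spirit of Cohen & Migliorati (2017).

Viewing a preconditioned factor update as a projected weight update follows Zhang & Pilanci (2024) and Malinovsky et al. (2024). Sokolov et al. (2025) choose the factor randomly. For two-factor LoRA without norm bounds, Wang et al. (2026) sharpen Mu & Klabjan (2026) to $O(\varepsilon^{-4})$ exact or $O(\varepsilon^{-8})$ stochastic queries. They use the Euclidean factor gradient, so their exponents are not directly comparable with ours.

Our lower bounds build on the chain method of Carmon et al. (2020), the Bernoulli oracle of Arjevani et al. (2023), and the splitting of a chain between clients (Arjevani & Shamir, 2015). The closest construction is the dense weak hiding of Peng et al. (2026), which conceals each direction in many components of a finite sum. Wu et al. (2026) use random frames for this purpose. In a finite sum, the components have fixed weights. Here the algorithm chooses the set of models over which the loss is averaged, and Lemma 4 handles this freedom. The sum-of-squares argument in Lemma 5 is inspired by Hinrichs et al. (2021).

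## 6 Conclusion

We have found the query and round complexity of the FedMOPA training problem for every fixed number of clients. Data noise and preference averaging contribute additive costs. The latter is of order $\varepsilon^{-8/3}$ for two objectives and $\varepsilon^{-3}$ for three or more. It remains open whether these rates can be attained with only adapter-sized memory.

## References

Anonymous. FedMOPA: Federated multi-objective preference alignment for large language models. Manuscript under review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

R. Arora et al. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

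H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

A. Cohen, G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.*, 2017.

C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

S. Haber. A modified Monte-Carlo quadrature. *Math. Comp.*, 1966.

A. Hinrichs, D. Krieg, E. Novak, J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. *J. Complexity*, 2021.

E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

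G. Malinovsky et al. Randomized asymmetric chain of LoRA. arXiv:2410.08305, 2024.

S. Mu, D. Klabjan. On the convergence rate of LoRA gradient descent. *ICML*, 2026.

L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

K. K. Patel et al. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

I. Sokolov et al. Bernoulli-LoRA: A theoretical framework for randomized low-rank adaptation. Preprint, 2025.

R. Wang, C. Liu, J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.

W. Wu et al. Matching randomized bounds for finite-sum nonconvex-concave optimization. arXiv:2610.16991, 2026.

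F. Zhang, M. Pilanci. Riemannian preconditioned LoRA for fine-tuning foundation models. *ICML*, 2024.

Y. Zhong et al. Panacea: Pareto alignment via preference adaptation for LLMs. *NeurIPS*, 2024.

D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A Appendix

### A.1 Proof of Theorem 1

Let $\bar F=F-\frac1k\sum_i\inf\mathcal L_i$, so that $\bar F\ge0$ and $\bar F(0)\le D$. Jensen's inequality gives $\mathbb E_\alpha\|Z(\alpha)\|^2\le\|Z\|^2$. Since $\langle\nabla F(Z),Y\rangle=\mathbb E_\alpha\langle g_Z(\alpha),Y(\alpha)\rangle$, it follows that $F$ is $L$-smooth.

**Lemma 1.** *For $\alpha\sim\nu$,*
$$\mathbb E\|\Gamma(Z,\alpha)-\Gamma(Z',\alpha)\|^2\le2L^2\|Z-Z'\|^2,\quad \mathbb E\|\Gamma(Z,\alpha)\|^2\le4L\bar F(Z),\quad \mathbb E\|\widehat\Gamma-\Gamma\|^2\le\frac{4\sigma^2}k .$$
*For $k=2$, the stratified average of $\Gamma(Z,\cdot)$ has variance at most $17(LD+L^2\|Z\|^2)/N^3$.*

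*Proof.* We have $k\|\alpha\|^2/\varrho\le2$. Hence every function $g$ satisfies
$$\mathbb E_\nu\|(k\alpha_jg/\varrho)_j\|^2=\mathbb E_\alpha\big[k\|\alpha\|^2\|g\|^2/\varrho\big]\le2\,\mathbb E_\alpha\|g\|^2 .$$
Apply this to $g_Z-g_{Z'}$, to $g_Z$, and to the data noise. The three bounds follow, respectively, from smoothness, from $\|\nabla\mathcal L_i\|^2\le2L(\mathcal L_i-\inf\mathcal L_i)$, and from independence together with $\mathbb E\alpha_i^2=2/(k(k+1))$.

For $k=2$, write $\alpha=(a,1-a)$. The client gradients on the segment have norm at most $G_Z=\sqrt{2LD}+\sqrt2L\|Z\|$. Thus $g_Z$ has Lipschitz constant in $a$ at most $2G_Z+2L\|Z\|\le(2+\sqrt2)G_Z$. It follows that $\Gamma=(2ag_Z,2(1-a)g_Z)$ has Lipschitz constant at most $2G_Z+\sqrt2(2+\sqrt2)G_Z\le7G_Z$.

Comparing with the midpoint bounds the variance in each stratum by $49G_Z^2/(12N^2)$. Average the $N$ independent strata and use $G_Z^2\le4(LD+L^2\|Z\|^2)$. ∎

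Write $\mathcal E^t=V^t-\nabla F(Z^t)$ and $\Delta_t=\sum_{c<t}\mathbb E\|Z^{c+1}-Z^c\|^2$. All second moments are finite by induction.

**Lemma 2.** *If $t\le C$ and $\mathbb E\bar F(Z^c)\le3D/2$ for all $c<t$, then*
$$\sum_{c<t}\mathbb E\|\mathcal E^c\|^2\le2LD+2L^2\Delta_t .$$

*Proof.* The error $\mathcal E^c$ is the sum of one anchor error and at most one increment error from each level $\ell<h$. These are martingale differences, so their variances add.

By Lemma 1 and Cauchy–Schwarz, a level-$\ell$ increment made in round $c$ has variance at most
$$\frac{2L^2\,2^\ell(\Delta_c-\Delta_{c-2^\ell})+8\sigma^2/k}{b_\ell}.$$
It is used in at most $2^\ell$ rounds. For fixed $\ell$, the intervals $[c-2^\ell,c)$ are disjoint. Geometric summation gives $\sum_{\ell<h}4^\ell/b_\ell\le1/2$ and $\sum_{\ell<h}\tau/b_\ell\le1/16$. The increments therefore contribute at most $L^2\Delta_t+LD/2$.

Data noise in the anchors contributes at most $4C\sigma^2/(kN)\le LD/2$.

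For $k\ge3$, preference noise in the anchors contributes at most $C\cdot4L(3D/2)/N\le LD$. For $k=2$, we have $\mathbb E\|Z^c\|^2\le C\Delta_t$ and $N^3\ge27C^2$. The contribution is then at most
$$17C(LD+L^2C\Delta_t)/N^3\le LD+L^2\Delta_t .$$
Adding the contributions proves the lemma. ∎

We now use the descent inequality of Li et al. (2021) in projected form. Smoothness and the expansion of $\|P_t(V^t-\nabla F(Z^t))\|^2$ give
$$4L\big(F(Z^{t+1})-F(Z^t)\big)\le\|\mathcal E^t\|^2-\|P_t\nabla F(Z^t)\|^2-2L^2\|Z^{t+1}-Z^t\|^2 .$$
The block is chosen uniformly, so $\mathbb E\|P_t\nabla F(Z^t)\|^2=\frac13\mathbb ES(x^t)^2$. Under the hypothesis of Lemma 2, summing yields
$$4L\,\mathbb E\bar F(Z^t)+\frac13\sum_{c<t}\mathbb ES(x^c)^2\le6LD .$$
This implies $\mathbb E\bar F(Z^t)\le3D/2$, so the hypothesis holds by induction. Taking $t=C$ proves the convergence bound.

Finally, $N_0=O(C)$ gives
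$$T\le(C2^{-h}+1)N+\sum_{\ell<h}2C2^{-\ell}b_\ell=O(C\sqrt{N_0}+C\tau).\qquad∎$$

*Proof of Corollary 1.* Run the algorithm directly on $x$, with coordinate projections and no QR step. Use independent uniform preferences, $N_0=6C$, and $\Gamma=\sum_i\alpha_i\nabla_x\mathcal L_i(\theta(\alpha))$. The three moment bounds of Lemma 1 hold for the same reasons as before. The argument for $k\ge3$ uses only these bounds and the smoothness of $F$. ∎

### A.2 Proof of Theorem 2

We construct random losses $\ell_i$ on a Euclidean space, with starting point $0$, and embed this space in $\mathbb R^{r\times r}$. The number $\kappa>0$ is a small constant depending only on $k$. Constants $c>0$ and $O(\cdot)$ depend only on $k$, and are independent of $\kappa$ until we rescale.

**Testing.** If $\|\nabla F(Z)\|\le\kappa$, then every affine map $\delta$ satisfies
$$\Big|\mathbb E_\alpha\sum_i\alpha_i\langle\nabla\ell_i(Z(\alpha)),\delta(\alpha)\rangle\Big|\le\kappa\max_\alpha\|\delta(\alpha)\| .$$
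We refer to this as *testing with $\delta$*. We also use three elementary facts.

- **(F1)** If an affine map attains its maximum norm $M$ at $e_i$, its norm is at least $M/2$ on $\{\alpha_i\ge3/4\}$. This set has probability $4^{1-k}$.
- **(F2)** For a fixed nonempty open subset $\mathcal U$ of the simplex, every nonnegative quadratic polynomial $Q$ has $\mathbb E[1_{\mathcal U}Q]\ge c\max Q$. This is equivalence of norms in finite dimension.
- **(F3)** A uniform point on a sphere of radius at least $2^{-1/2}$ in a $p'$-dimensional affine subspace is within $1/2$ of a given point with probability at most $2/p'$. Indeed, the squared cosine of their angle at the center would have to be at least $1/2$, while its mean is at most $1/p'$.

**Rescaling.** Suppose the $\ell_i$ have smoothness $L_0$, initial gap at most $D_0$, squared gradients at most $L_0D_0$, and variance at most $\sigma_0^2$. Put $a=2\varepsilon/\kappa$, $t=aL_0/L$, and $\mathcal L_i(\theta_0+z)=at\,\ell_i(z/t)$. These losses are admissible in Theorem 2 whenever
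$$L_0D_0\le\kappa^2X/4,\qquad a\sigma_0\le\sigma. \tag{1}$$
Rescaling multiplies $\nabla F$ by $a$. Also $S\ge\|\nabla F\|$, since $P_W$ is the identity when $B,A$ are invertible.

It therefore suffices to show that the unscaled output has $\|\nabla F\|>\kappa$ with probability at least $3/4$. Some fixed rescaled instance then has $\mathbb ES^2\ge3\varepsilon^2$.

#### A.2.1 A Chain That Survives Averaging

Let $v=(v_1,\dots,v_K)\in(\mathbb R^p)^K$, and let $w_1,\dots,w_K$ be unit vectors in $\mathbb R^p$. Write
$$\rho_j=\|v_j-w_j\|,\qquad Q_j=\sum_{l\le j}\rho_l^2,\qquad d_j=(\|v_j\|-2)_+ .$$
Fix the following smooth functions:

- $\chi:\mathbb R\to[0,1]$ equals $1$ up to $0.01$ and $0$ from $0.04$ on.
- $\phi:\mathbb R\to[0,1]$ equals $0$ up to $0.09$ and $1$ from $0.16$ on.
- $\beta$ is nondecreasing, equals the identity up to $0.16$, and is constant from $0.25$ on.
- $\zeta:[0,\infty)\to[0,3]$ is concave and equals the identity on $[0,2]$, with $\zeta'>0$ and $\zeta''$ bounded.

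Let $\pi(v_j)=\zeta(\|v_j\|)v_j/\|v_j\|$, with $\pi(0)=0$. Define the *wells* and the *links* by
$$U(v)=\Lambda\sum_j\beta(\rho_j^2),\qquad \Psi_j(v;z)=\chi(Q_{j-1})\phi(\rho_j^2)\Big(\tfrac12\|\pi(v_j)\|^2-\langle z,\pi(v_j)\rangle\Big).$$
Link $j$ is supported in $\Omega_j=\{Q_{j-1}\le0.04,\ \rho_j\ge0.3\}$. These closed sets are pairwise disjoint. The value and first two $v$-derivatives of $\Psi_j$ are $O(1+\|z\|)$, independently of $K$ and $p$.

For a set $I$ of indices, let $\partial_I$ be the derivative along the vector field with components $v_l-w_l$ for $l\in I$ and zero elsewhere. Then
$$\partial_IU\ge0,\qquad |\partial_I\Psi_j|=O(1+\|z\|).$$
The second bound holds because $\chi'$ and $\phi'$ have compact support and $t\zeta'(t)\le3$. The vector field is affine, so it can be used as a test.

**Lemma 3.** *Let $\Lambda$ be a sufficiently large absolute constant. Suppose $Q_{J-1}\le0.01$, $\|v_J\|\le M$, and $\lambda_1,\dots,\lambda_K\in[0,1]$. For $I=\{1,\dots,J\}$,*
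$$\partial_I\Big(U+\sum_j\lambda_j\Psi_j(\cdot\,;w_j)\Big)\ge c_M\lambda_JQ_J,$$
*where $c_M>0$ depends only on $M$.*

*Proof.* Links $j<J$ vanish near $v$. Also $\chi(Q_{J-1})=1$ and $\chi'(Q_{J-1})=0$.

Suppose $\rho_J\le0.4$. Then $\partial_IU=2\Lambda Q_J$. For $j>J$, we have $\partial_IQ_{j-1}=2Q_J$, so $\partial_I\Psi_j=O(Q_J)$. Since $\pi$ is the identity near $v_J$, we also have $\partial_I\Psi_J=O(\rho_J^2)$. At most one link contributes, so the total is at least $Q_J$ for large $\Lambda$.

Suppose $\rho_J>0.4$. Then $\partial_IU\ge2\Lambda Q_{J-1}$. Only link $J$ contributes, and
$$\partial_I\Psi_J=\langle\pi(v_J)-w_J,\ \pi'(v_J)(v_J-w_J)\rangle .$$
For $t=\|v_J\|\le2$, this equals $\rho_J^2$. For $t>2$, put $a=\langle w_J,v_J\rangle/t$. It then equals
$$\zeta'(t)(\zeta(t)-a)(t-a)+\frac{\zeta(t)}t(1-a^2)\ \ge\ \zeta'(M)\ \ge\ \frac{\zeta'(M)\rho_J^2}{(M+1)^2}.\qquad∎$$

We say that a point *misses* well $l$ if $\rho_l>1/2$. Near a point that misses wells $j,\dots,K$, those wells are constant, $\phi(\rho_j^2)=1$, and all links after $j$ vanish.

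In each argument below, a *surrogate oracle* answers by the formula that is valid when specified wells are missed. The true and surrogate runs agree until a query fails to miss one of these wells. We bound the probability of this event in the surrogate run.

#### A.2.2 Data Noise and Communication

Take the $w_j$ independent and uniform on the sphere. Assign link $j$ to the client $i(j)\equiv j\pmod k$, and set
$$\ell_i(v)=\sum_j\sqrt{1+d_j^2}+U(v)+\sum_{j:\,i(j)=i}\Psi_j(v;w_j).$$
For any closed convex set, $\sqrt{1+\operatorname{dist}^2}$ is $1$-Lipschitz and $1$-smooth. We may thus take $L_0=O(1)$ and $D_0=O(K)$, and (1) allows $K\asymp X$.

*Stationarity requires finishing the chain.* Let the affine map $v(\alpha)$ have $\|\nabla F\|\le\kappa$, and put $M_j=\max_\alpha\|v_j(\alpha)\|$. We have $\partial_{\{j\}}\sqrt{1+d_j^2}\ge d_j$, so testing with $\partial_{\{j\}}$ gives
$$\mathbb E\|v_j\|\le O(1)+\kappa(M_j+1).$$
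By (F1), $M_j=O(1)$.

Suppose $J$ is the first index with $\max Q_J>0.01$. Test with $\partial_{\{1,\dots,J\}}$ and apply Lemma 3 with $\lambda_j=\alpha_{i(j)}$. By (F2), $c\max Q_J\le\kappa\sqrt{\max Q_J}$, which is impossible for small $\kappa$. Hence an output whose first vertex misses well $K$ has $\|\nabla F\|>\kappa$.

*Rounds.* Use exact answers. In round $j$, the surrogate assumes that client $i(j)$ misses wells $j+1,\dots,K$, and that the other clients miss wells $j,\dots,K$.

Client $i(j)$ does not own link $j+1$, so its answers depend only on $w_1,\dots,w_j$. The other clients do not own link $j$, so their answers depend only on $w_1,\dots,w_{j-1}$. Every query is thus independent of the wells it must miss. If $C<K$, the output is also independent of $w_K$.

For large $p$, (F3) and a union bound show that, with probability at least $7/8$, the runs agree and the output's first vertex misses well $K$. Therefore $C\ge K$.

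*Noise.* At each query, replace the second argument $w_j$ of the links by $\xi w_j/\varpi$, where $\xi$ is a fresh Bernoulli$(\varpi)$ variable. This oracle is unbiased and has variance $O(1/\varpi-1)$. Condition (1) allows $1/\varpi\asymp1+\sigma^2/\varepsilon^2$.

After $j-1$ successes, the surrogate assumes that wells $j,\dots,K$ are missed. Its answer involves $w_j$ only at the next success, so each query is again independent of the wells it must miss. If $kT\le K/(8\varpi)$, Markov's inequality gives fewer than $K$ successes with probability at least $7/8$. The same union bound shows that the algorithm fails with probability at least $3/4$. Hence $T\ge cX\sigma^2/\varepsilon^2$.

#### A.2.3 The Cost of Preferences

The oracle is now exact. Let $d=\min(k-1,2)$. For a large integer $R$, set
$$H=\kappa R^{d/2}\ge1,\qquad K=\lfloor\kappa R\rfloor .$$
Note that $\kappa\sqrt K\le H\le\kappa R$.

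**Masks.** Let $\mathcal P_R$ be the polynomials of degree at most $R$ on the sphere $\mathbb S^d$, with the $L^2$ inner product of the uniform probability measure. Its dimension $n_R$ is $2R+1$ for $d=1$ and $(R+1)^2$ for $d=2$.

Let $\Phi_\omega\in\mathcal P_R$ represent evaluation at $\omega$. By rotation invariance, $\|\Phi_\omega\|^2=n_R$. A skew matrix $\Xi$ induces a skew operator $\widetilde\Xi$ on $\mathcal P_R$ with
$$\Phi_{e^{t\Xi}\omega}=e^{t\widetilde\Xi}\Phi_\omega,\qquad \|\widetilde\Xi\|\le R\|\Xi\|. \tag{2}$$
The norm bound holds because a polynomial of degree $R$ has frequencies at most $R\|\Xi\|$ along a rotation. In particular, derivatives of $\Phi_\omega$ of order $l\le2$ are $O(R^l\sqrt{n_R})$.

Draw independent uniformly random isometries $E_j:\mathbb R\oplus\mathcal P_R\to\mathbb R^p$. For $y\in\mathbb R^{d+1}\setminus\{0\}$ and $\hat y=y/\|y\|$, set
$$w_j=E_j(1,0),\qquad z_j(y)=\kappa E_j(0,\Phi_{\hat y}).$$
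The *mask* $z_j$ has norm of order $H$. In any fixed direction, however, its root mean square over the sphere is at most $\kappa$.

**Losses.** Fix an affine map $b(\alpha)\in\mathbb R^{d+1}$ whose last coordinate is $1$. Its first $d$ coordinates have mean zero and are uncorrelated, with variances $1/2$ and, if $d=2$, $1/3$. Then both $\mathbb E[bb^\top]$ and $\operatorname{Cov}(b)$ are diagonal with distinct diagonal entries.

Choose an interior point $\alpha^\circ$ at which no coordinate of $b$ vanishes. Let $\lambda:\mathbb R^{d+1}\to[0,1]$ be smooth and equal to $1$ near $b(\alpha^\circ)$, with compact support disjoint from all coordinate hyperplanes. Let $\psi$ be the Huber function with $\psi(0)=0$ and $\nabla\psi(y)=y\min(1,h_0/\|y\|)$, where $h_0>\max\|b\|$ is a large constant.

Introduce a variable $u\in\mathbb R^{d+1}$, write $y=u/R$, and define
$$\ell_i(u,v)=R\big(\psi(y)-\langle b(e_i),y\rangle\big)+q(v)+U(v)+\mathcal G(u,v),$$
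$$q(v)=H\sqrt{1+\textstyle\sum_jd_j^2},\qquad \mathcal G(u,v)=\lambda(y)\sum_j\Psi_j\big(v;w_j+z_j(y)\big).$$
By (2) and disjointness of the links, $\mathcal G$ and its first two derivatives in $(u,v)$ are $O(H)$. The losses therefore have smoothness $O(H)$, gap $O(R)$, and squared gradients $O(H^2+K)=O(HR)$. Condition (1) allows
$$R^{1+d/2}\asymp X. \tag{3}$$

**Lemma 4.** *For sufficiently small $\kappa$, every affine map $Z(\alpha)=(u(\alpha),v(\alpha))$ with $\|\nabla F(Z)\|\le\kappa$ satisfies $\max_\alpha Q_K\le0.01$.*

*Proof.* **Step 1: the blocks are bounded.** Write $\mathbf d=(d_j)_j$, $M_j=\max\|v_j\|$, and $\mu^2=\sum_{j:M_j\ge8}M_j^2$. For $I=\{1,\dots,K\}$,
$$\partial_Iq\ge H\,\frac{\sum_jd_j(d_j+1)}{\sqrt{1+\|\mathbf d\|^2}}\ge H(\|\mathbf d\|-1)+\sum_j\|\nabla_{v_j}q\| .$$
Testing with $\partial_I$ gives
$$H\,\mathbb E\|\mathbf d\|+\mathbb E\sum_j\|\nabla_{v_j}q\|\le O(H)+\kappa(\mu+9\sqrt K).$$
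For some vertex $e_i$, the blocks attaining their maximum there account for at least $\mu^2/k$ of the sum defining $\mu^2$. By (F1), these blocks have $d_j\ge M_j/4$ on $\{\alpha_i\ge3/4\}$. Hence $\mathbb E\|\mathbf d\|\ge c\mu$, and we obtain
$$\max_jM_j=O(1),\qquad \mathbb E\sum_j\|\nabla_{v_j}q\|=O(H). \tag{4}$$

Call $j$ *active* if $v(\alpha)\in\Omega_j$ for some $\alpha$. Suppose $j<j'$ are active at $\alpha$ and $\alpha'$, respectively. Then $\rho_j(\alpha)\ge0.3$ and $\rho_j(\alpha')\le0.2$. By (4), $v_j$ is $O(1)$-Lipschitz, so $\|\alpha-\alpha'\|\ge c$. A packing bound shows that only $O(1)$ indices are active.

**Step 2: three approximate symmetries.** We use three tests for which the contribution of $\mathcal G$ is only $O(H)=O(\kappa R)$.

*Dilation.* Test with $\delta u=u$. This leaves $\hat y$ fixed, so the only factor of $\mathcal G$ that changes is $\lambda(y)$. With $M=\max\|y\|$,
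$$|\mathbb E\langle\nabla\psi(y)-b,y\rangle|\le O(\kappa)+\kappa M .$$
If $M\ge1$, (F1) gives $\min(M/2,h_0)=O(1)$, with a constant independent of $h_0$. For large enough $h_0$, this implies $M<h_0$. Thus $\nabla\psi(y)=y$ throughout the simplex, and
$$\mathbb E\langle y-b,y\rangle=O(\kappa). \tag{5}$$

*Rotation.* Let $\Xi$ be skew with $\|\Xi\|\le1$. Test with $\delta u=\Xi u$, with $\delta v_j=E_j(0\oplus\widetilde\Xi)E_j^\top v_j$ for active $j$, and with $\delta v_j=0$ otherwise.

For active $j$, the flow of this vector field fixes $w_j$ and, by (2), applies the same rotation to $v_j$ and $z_j(y)$. It therefore preserves $q$, $U$ and every active link. Inactive links vanish near each $v(\alpha)$. Again only the factor $\lambda(y)$ of $\mathcal G$ changes. By Step 1 the test direction has norm $O(R)$, so
$$\mathbb E\langle y-b,\Xi y\rangle=O(\kappa). \tag{6}$$

*Reparametrization.* Test with $\delta(\alpha)=\alpha_l(Z_i-Z_{i'})$, which has norm $O(R)$. The contribution of $\mathcal G$ is the mean derivative of $\alpha\mapsto\mathcal G(Z(\alpha))$ along the vector field $\alpha_l(e_i-e_{i'})$. By the divergence theorem on the simplex, it is $O(\sup|\mathcal G|)=O(H)$. By (4), $q$ contributes $O(H)$ and $U$ contributes $O(K)$. Thus, for all $l,i,i'$,
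$$\mathbb E\big[\alpha_l\langle y-b,\ y(e_i)-y(e_{i'})\rangle\big]=O(\kappa). \tag{7}$$

**Step 3: the adapter spreads out.** We first classify the affine maps $y$ for which the left sides of (5)–(7) vanish exactly.

Let $P$ project onto the span of the vectors $y(e_i)-y(e_{i'})$, and let $P^\perp$ be the complementary projection. By (7), the affine map $P(y-b)$ is orthogonal to all affine functions, so it is zero. Hence $y=Pb+y_0$, where $y_0=P^\perp y$ is constant.

By (5) and (6), the matrix $\Sigma=\mathbb E[(y-b)y^\top]$ is symmetric and traceless. Since $P\Sigma=0$, symmetry gives $\Sigma P=0$. Therefore
$$\Sigma=(y_0-P^\perp\mathbb Eb)\,y_0^\top .$$
A symmetric traceless matrix of rank at most one is zero. So $y_0=0$ or $y_0=P^\perp\mathbb Eb$.

In these two cases, $\Sigma P=0$ reads $P^\perp\mathbb E[bb^\top]P=0$ and $P^\perp\operatorname{Cov}(b)P=0$, respectively. Both matrices are diagonal with distinct entries, so $P$ is a coordinate projection. Consequently, each coordinate of $y$ either equals the corresponding coordinate of $b$ or vanishes identically.

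Our actual map $y$ lies in a compact set depending only on $k$, and the left sides of (5)–(7) are fixed continuous functions of $y$. As $\kappa\to0$, it is therefore within $o(1)$ of an exact solution, uniformly in $R$, $p$ and the $E_j$.

Suppose that solution has a zero coordinate. Then $y(\alpha)$ avoids the support of $\lambda$ for all $\alpha$. Testing with $\delta u=R(y-b)$ gives $\mathbb E\|y-b\|^2\le\kappa\max\|y-b\|$. By (F2), $\max\|y-b\|=O(\kappa)$. This is a contradiction, because no coordinate of $b$ vanishes identically. We conclude that $\max\|y-b\|=o(1)$.

**Step 4: the masks are small on average.** For small $\kappa$, Step 3 implies that $\lambda(y(\alpha))=1$ on a fixed neighborhood of $\alpha^\circ$.

It also implies that $\hat y(\alpha)$ has density $O(1)$ on $\mathbb S^d$. To see this, extend the first $d$ coordinates of $b$ to an affine coordinate system on the simplex, and replace them by $y_1/y_{d+1},\dots,y_d/y_{d+1}$. This is a $C^1$-small perturbation on a convex domain, so it is injective with Jacobian bounded below. Integrating out the other coordinates and projecting centrally onto the sphere gives the density bound.

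For a unit vector $a\in\mathbb R^p$, we have $\langle a,z_j(y)\rangle=\kappa f(\hat y)$ for some $f\in\mathcal P_R$ with $\|f\|\le1$. Hence $\mathbb E\langle a,z_j(y)\rangle^2=O(\kappa^2)$.

Let $\Pi_j$ project onto the span of $w_j,v_j(e_1),\dots,v_j(e_k)$. This space has dimension at most $k+1$, so $\mathbb E\|\Pi_jz_j\|=O(\kappa)$. It contains $\pi(v_j)$ and $\pi'(v_j)(v_j-w_j)$ for every $\alpha$. It follows that, for every $I$,
$$\mathbb E\big|\partial_I\Psi_j(v;w_j+z_j)-\partial_I\Psi_j(v;w_j)\big|=O(\kappa). \tag{8}$$

**Step 5: the chain is finished.** Suppose $J$ is the first index with $\max Q_J>0.01$. Test with $\partial_I$ for $I=\{1,\dots,J\}$. Use $\partial_Iq\ge0$, Lemma 3 with all $\lambda_j=\lambda(y)$, and (F2). Applying (8) to the $O(1)$ active links gives
$$c\max Q_J-O(\kappa)\le\kappa\sqrt{\max Q_J}.$$
This is impossible for small $\kappa$. ∎

**Lemma 5.** *Let $N_*=\lfloor\kappa^2n_{\lfloor R/2\rfloor}\rfloor\ge1$, and let $p$ be sufficiently large. If an algorithm makes fewer than $KN_*$ queries in total, the first vertex of its output misses well $K$ with probability at least $7/8$.*

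*Proof.* Treat that vertex as one further query, and divide the queries into phases of length $N_*$. In phase $j$, reveal $E_1,\dots,E_{j-1}$ and let the surrogate assume that wells $j,\dots,K$ are missed.

An answer then depends on the unrevealed isometries only through the values of $E_j$ on $(1,\kappa\Phi_{\hat y})$ and on the vectors $(0,\partial\Phi_{\hat y})$, where $\partial$ is a tangential derivative. We reveal these values too. A query with $y=0$ needs none of them.

Let $\mathcal V$ be the span of the vectors whose images have been revealed so far in phase $j$. We claim that
$$\operatorname{dist}\big((1,0),\mathcal V\big)\ge2^{-1/2}. \tag{9}$$
Let $\Phi'_\omega$ represent evaluation in $\mathcal P_{\lfloor R/2\rfloor}$. Let $\Pi$ project onto the span of the $\Phi'_\omega$ at the directions queried in this phase, and put
$$f(\omega)=\|\Pi\Phi'_\omega\|^2/n_{\lfloor R/2\rfloor}.$$
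Then $f\in\mathcal P_R$ and $0\le f\le1$. At each queried direction $f=1$, so its tangential derivatives vanish there. Moreover,
$$\|f\|^2\le\int f=\frac{\operatorname{rank}\Pi}{n_{\lfloor R/2\rfloor}}\le\kappa^2 .$$
The vector $(1,-f/\kappa)$ is thus orthogonal to $\mathcal V$, has norm at most $\sqrt2$, and has inner product $1$ with $(1,0)$. This proves (9).

Conditionally on the history, $E_j$ is uniform among isometries with the revealed restriction to $\mathcal V$. This follows by induction from orthogonal invariance, since each new argument of $E_j$ is determined by the past.

By (9), $w_j$ is therefore conditionally uniform on a sphere of radius at least $2^{-1/2}$ in an affine subspace of dimension at least $p-n_R-1$. The later $w_l$ are independent of the history. By (F3), each query fails to miss any one specified well with probability at most $2/(p-n_R-1)$. A union bound completes the proof. ∎

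Lemmas 4 and 5 show that a successful algorithm has $kT\ge KN_*\asymp R^{1+d}$. By (3),
$$T\ge c\,X^{(2+2d)/(2+d)} .$$
The exponent is $4/3$ for $k=2$ and $3/2$ for $k\ge3$. Combining this with Section A.2.2 proves Theorem 2. ∎
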